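# Analysis Sparse Recovery Without a Noise Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed analysis LASSO, which smoothing and decomposition methods solve in order to recover a signal that is sparse in a redundant tight frame. The performance bound of Tan, Eldar, Beck and Nehorai requires the regularization parameter to dominate the noise. We remove this requirement. For Gaussian measurements and any tight frame, their bound holds for all noise vectors and all parameter values at once, after one term is added. That term is linear in the amount by which the noise violates the old condition. Its coefficient is an absolute constant times an explicit frame parameter, which equals one for equal-norm frames of any redundancy, and for every tight frame after reweighting. A similar bound holds for Bernoulli measurements. Examples show that the dependence on the frame parameter is optimal, and that the restricted isometry property alone allows only a quadratic noise term.

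## I. Introduction

Many signals can be reconstructed from few measurements because a suitable transform leaves them with few significant coefficients. In compressed sensing one observes
$$b=Ax+w,\tag{1}$$
with $A\in\mathbb R^{m\times n}$ and noise $w$. The synthesis model asks that $x$ be a combination of a few columns of a dictionary $D\in\mathbb R^{n\times p}$. The analysis model asks instead that $D^*x$ be nearly sparse [2]. Its standard decoders are analysis basis pursuit (ABP),
$$\min_x\|D^*x\|_1\quad\text{subject to }\|Ax-b\|_2\le\varepsilon,\tag{2}$$
and the analysis LASSO (ALASSO),
$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda\|D^*x\|_1.\tag{3}$$

Tan, Eldar, Beck and Nehorai [1] observed that smoothing and decomposition both turn (3) into the relaxed problem (RALASSO)
$$\min_{x,z}\ \tfrac12\|Ax-b\|_2^2+\lambda\|z\|_1+\tfrac\rho2\|z-D^*x\|_2^2.\tag{4}$$
Their main theorem assumes a tight frame, the restricted isometry property adapted to $D$ (D-RIP) with $\sigma_{2s}<0.1907$, and the noise condition
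$$\|D^*A^*w\|_\infty\le\lambda/2.\tag{5}$$
With $\operatorname{tail}_s(x)=\|D^*x-(D^*x)_s\|_1$, it gives
$$\|\hat x_\rho-x\|_2\le C_0\sqrt s\,\lambda+C_1\frac{\operatorname{tail}_s(x)}{\sqrt s}+C_2\frac{\lambda p}{\sqrt s\,\rho}.\tag{6}$$
This built on [3]. Later work relaxed the D-RIP threshold and removed the dependence of $C_0$ on $\|D^*D\|_{1,1}$; see [4], [5] and the comparisons in [6]. The bounds for tight frames that we know of either tie $\lambda$ to the noise level or diverge as $\lambda\to0$. They leave open what happens when the noise is underestimated.

For $D=I$ the answer is known. Wojtaszczyk [7] used the quotient property to prove that basis pursuit with $\varepsilon=0$ is robust for Gaussian matrices. Other ensembles are treated in [8]–[10]; in [9] redundant frames are covered only for the inequality-constrained decoder. Chinot, Löffler and van de Geer [11] give a framework for general norms and small $\lambda$, and evaluate it for examples such as the $\ell_1$, group and nuclear norms. One can also avoid the issue by changing the data fidelity term [12], but our subject is (4) itself.

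Quotient arguments compare two scales. The first is the smallest ratio $\|D^*h\|_1/\|h\|_2$ among vectors that $A$ nearly annihilates. The second is the analysis norm needed to reproduce a unit noise vector. For Gaussian $A$ and $D=I$, both have order $\sqrt{m/\log(en/m)}$. For a redundant frame they depend on the geometry of $D$, and the standard estimates do not match. The D-RIP gives order $\sqrt s$ for the first, and least squares gives order $\sqrt{pm/n}$ for the second. At $m\asymp s\log(ep/s)$, this multiplies the noise by $\sqrt{(p/n)\log(ep/s)}$.

We compare the two scales without computing either. For Gaussian $A$ we obtain, for all $x,w,\lambda,\rho$,
$$\|\hat x_\rho-x\|_2\le48\sqrt s\,\lambda+\frac{4\operatorname{tail}_s(x)}{3\sqrt s}+\frac{\lambda p}{3\sqrt s\,\rho}+600\,\gamma\,\eta_\lambda(w).\tag{7}$$
The excess noise $\eta_\lambda(w)$ is at most $\|w\|_2$ and vanishes under (5). The parameter $\gamma$ is at most $\sqrt{p/n}$, and it equals $1$ whenever the columns of $D$ have equal norms. The new ingredient is a decay inequality for the proximal operator of the analysis norm.

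Section II sets up the model, and Section III proves the decay inequality and compares the two scales. The performance bounds are in Section IV. Section V shows that their noise terms are sharp.

Throughout, $D$ has nonzero columns $d_1,\dots,d_p$ and $DD^*=I$, and $1\le s\le p$ is an integer. The vector $(z)_s$ keeps the $s$ entries of $z$ that are largest in magnitude. We write $g$ and $g'$ for independent standard Gaussian vectors, and dist for Euclidean distance. The value $\rho=\infty$ stands for ALASSO.

## II. The Relaxed Model with Arbitrary Noise

### A. The Analysis Norm and Its Proximal Operator

We allow weights $0<\omega_i\le1$, replacing $\|z\|_1$ in (4) by $\sum_i\omega_i|z_i|$, and likewise in (2) and (3). Unit weights give the original problems. Put
$$J(h)=\sum_i\omega_i|\langle d_i,h\rangle|,\qquad Z=\{Dv:|v_i|\le\omega_i\text{ for all }i\},$$
so that $J(h)=\max_{y\in Z}\langle y,h\rangle$. Let $J_s(h)$ be the sum of the $s$ largest terms of $J(h)$. Then $J_s(h)\le\sqrt s\|h\|_2$.

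The frame enters our bounds through
$$\nu=\max_i\frac{\|d_i\|_2}{\omega_i},\qquad\gamma=\frac\nu n\sum_i\omega_i\|d_i\|_2.\tag{8}$$
Since $\sum_i\|d_i\|_2^2=n$, we have $\gamma\ge1$. For unit weights, $\nu\le1$ and
$$\gamma\le\min\left\{\sqrt{p/n},\ \frac{\max_i\|d_i\|_2}{\min_i\|d_i\|_2}\right\}.$$

For $\tau\ge0$, let $P_\tau=\operatorname{prox}_{\tau J}$. This is the identity minus the projection onto $\tau Z$, so it is odd and $1$-Lipschitz. Moreover,
$$\operatorname{dist}(y,\tau Z)^2=\|P_\tau(y)\|_2^2=\max_h\{2\langle y,h\rangle-\|h\|_2^2-2\tau J(h)\},\tag{9}$$
with the maximum attained at $h=P_\tau(y)$. Splitting $y$ into its projection and the remainder gives
$$|\langle y,h\rangle|\le\tau J(h)+\operatorname{dist}(y,\tau Z)\|h\|_2.\tag{10}$$

### B. The Excess Noise and the Two Scales

Two elementary estimates will be used repeatedly. First, for real $z,\zeta$,
$$\lambda\omega_i|z|+\tfrac\rho2(z-\zeta)^2\ge\lambda\omega_i|\zeta|-\tfrac{\lambda^2}{2\rho}.$$
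Comparing a solution of RALASSO with $(x',D^*x')$ therefore gives, for every $x'$,
$$\tfrac12\|A\hat x_\rho-b\|_2^2+\lambda J(\hat x_\rho)\le\tfrac12\|Ax'-b\|_2^2+\lambda J(x')+\frac{\lambda^2p}{2\rho}.\tag{11}$$
Second, the triangle inequality on and off the support of $(D^*x)_s$ gives
$$J(x+h)-J(x)\ge J(h)-2J_s(h)-2\operatorname{tail}_s(x).\tag{12}$$

Define the *excess noise* by
$$\eta_\lambda(w)=\operatorname{dist}(w,W_\lambda),\qquad W_\lambda=\{v\in\mathbb R^m:A^*v\in\tfrac\lambda2Z\}.$$
Clearly $\eta_\lambda(w)\le\|w\|_2$. For unit weights, (5) implies $\eta_\lambda(w)=0$, because $A^*w=D(D^*A^*w)$.

The first scale is described by a variant of the restricted eigenvalue and robust width conditions [13], [14].

**Definition II.1.** The matrix $A$ has the $(s,t,\kappa)$ *cone property* if every $h$ satisfies
$$\|Ah\|_2\ge\kappa\|h\|_2\qquad\text{or}\qquad J(h)-4J_s(h)\ge t\|h\|_2.$$

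The second scale is described by the quotient norm
$$Q(w)=\min\{J(u):Au=w\},$$
which is $+\infty$ outside the range of $A$.

### C. Gaussian Tools

We use three published results.

**(G1) Concentration** [15]. If $F$ is $1$-Lipschitz, then $\operatorname{Var}F(g)\le1$ and $\mathbb P(|F(g)-\mathbb EF(g)|>u)\le2e^{-u^2/2}$.

**(G2) The Maurey–Pisier inequality** [16]. If $F$ is locally Lipschitz and $F(g)$ is integrable, then $\mathbb E|F(g)-\mathbb EF(g)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F(g)\|_2$.

**(G3) Gordon's inequality** [17], in the form of [18]. Let $G$ be a standard Gaussian matrix of any size, let $u,v$ range over unit spheres, and let $\psi$ be continuous. For every real $a$,
$$\mathbb P\Big(\min_u\max_v\{\langle v,Gu\rangle+\psi(u,v)\}<a\Big)\le2\,\mathbb P\Big(\min_u\max_v\{\langle g,u\rangle+\langle g',v\rangle+\psi(u,v)\}\le a\Big).$$

## III. Quotient Analysis

Both scales are governed by the function
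$$R(\tau)=\mathbb E\operatorname{dist}(g,\tau Z)^2,\qquad g\in\mathbb R^n,$$
of a type familiar from the study of phase transitions [19]. It is continuous and decreases from $R(0)=n$ to $0$. The cone property appears once $R(\tau)$ falls somewhat below $m$, while the quotient norm is controlled as long as $R(\tau)$ stays somewhat above $m$. We must therefore show that $R$ cannot remain near $m$ for long.

### A. Decay of the Proximal Operator

**Lemma III.1.** *Let $\beta=\sqrt{2/\pi}$. For every tight frame and all $0\le\tau'\le\tau$,*
$$R(\tau')\ge e^{\beta(\tau-\tau')/\nu}R(\tau),\tag{13}$$
$$n\,(1-\beta\gamma\tau/\nu)_+^2\le R(\tau)\le n\,e^{-\tau^2/(2\nu^2)}.\tag{14}$$

**Proof:** The function $f_i(y)=\langle d_i,P_\tau(y)\rangle$ is odd and $\|d_i\|_2$-Lipschitz. Hence $F=f_i|f_i|$ has Gaussian mean zero, and $\|\nabla F\|_2\le2\|d_i\|_2|f_i|$ almost everywhere. By (G2),
$$\mathbb Ef_i(g)^2\le\sqrt{2\pi}\,\|d_i\|_2\,\mathbb E|f_i(g)|\le\sqrt{2\pi}\,\nu\,\omega_i\,\mathbb E|f_i(g)|.$$
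Tightness gives $\sum_if_i(g)^2=\|P_\tau(g)\|_2^2$. Summing over $i$, we get
$$R(\tau)\le\sqrt{2\pi}\,\nu\,\mathbb EJ(P_\tau(g)).$$
Now use $h=P_\tau(g)$ as a test vector in (9) at the parameter $\tau'$:
$$R(\tau')\ge R(\tau)+2(\tau-\tau')\,\mathbb EJ(P_\tau(g))\ge\Big(1+\frac{\beta(\tau-\tau')}\nu\Big)R(\tau).$$
Apply this on $k$ equal subintervals of $[\tau',\tau]$ and let $k\to\infty$. This proves (13).

Next, $\mathbb EJ(g)=\beta n\gamma/\nu$. Taking $h=\theta g$ in (9), with $\theta=(1-\beta\gamma\tau/\nu)_+$, gives the lower bound in (14).

For the upper bound, write $g=DD^*g$ and clip the $i$th entry of $D^*g$ at $\pm\tau\omega_i$. Since $\|D\|_2=1$,
$$R(\tau)\le\sum_i\mathbb E(|\langle d_i,g\rangle|-\tau\omega_i)_+^2.$$
A standard normal $\xi$ with density $\varphi$ satisfies, for $a\ge0$,
$$\mathbb E(|\xi|-a)_+^2=2\int_0^\infty u^2\varphi(u+a)\,du\le e^{-a^2/2}.\tag{15}$$
So the $i$th term is at most $\|d_i\|_2^2e^{-\tau^2/(2\nu^2)}$, and these bounds sum to the claim. $\square$

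### B. Gaussian Matrices

**Lemma III.2.** *Let $m\le n/2$ and let $A$ have independent $N(0,1/m)$ entries. There is $t>0$ such that the following holds with probability at least $1-16e^{-m/800}$. For all $w$,*
$$Q(w)\le200\,\gamma\,t\,\|w\|_2.\tag{16}$$
*Moreover, $t\ge4\sqrt s$ and $A$ has the $(s,t,\frac14)$ cone property for every $s$ satisfying*
$$m\ge2048\,\nu^2s\log(16n/m).\tag{17}$$

**Proof:** We may assume $m\ge400$, since otherwise the stated probability is negative. Choose $0<\tau_0<\tau_1$ with
$$R(\tau_0)=3m/2,\qquad R(\tau_1)=m/16,$$
and set $t=\sqrt m/(8\tau_1)$.

Since $3m/2\le3n/4$, (14) gives $\beta\gamma\tau_0/\nu\ge1-\sqrt3/2$. By (13), $\beta(\tau_1-\tau_0)/\nu\le\log24$. Therefore
$$\frac{\tau_1}{\tau_0}\le1+\frac{\log24}{1-\sqrt3/2}\,\gamma\le25\gamma.\tag{18}$$
Also $\tau_1^2\le2\nu^2\log(16n/m)$ by (14), so (17) implies $t\ge4\sqrt s$.

By (G1), the mean and the root mean square of a nonnegative $1$-Lipschitz function differ by at most $1\le\sqrt m/20$. Such a function is thus within $\sqrt m/10$ of its root mean square, except with probability $2e^{-m/800}$. We apply this to $\|g'\|_2$, where $g'\in\mathbb R^m$, and to $\operatorname{dist}(g,\tau_jZ)$ for $j=0,1$.

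Let $G=\sqrt mA$. Apply (G3) to
$$\min_{\|h\|_2=1}\max_{\|y\|_2=1}\{\langle y,Gh\rangle+\tau_1J(h)\}.$$
By (10), the comparison value is at least $\|g'\|_2-\operatorname{dist}(g,\tau_1Z)$. This is at least $0.55\sqrt m$, except with probability $4e^{-m/800}$. Hence, except with probability $8e^{-m/800}$,
$$\|Ah\|_2+\frac{J(h)}{8t}\ge\frac{\|h\|_2}2\quad\text{for all }h.$$
If $\|Ah\|_2<\|h\|_2/4$, it follows that $J(h)\ge2t\|h\|_2$. Since $4J_s(h)\le t\|h\|_2$, the cone property holds.

Next apply (G3), with the matrix $G^*$, to
$$\min_{\|y\|_2=1}\max_{\|h\|_2=1}\{\langle h,G^*y\rangle-\tau_0J(h)\}.$$
When $P_{\tau_0}(g)\ne0$, take $h$ in its direction. By (9), the comparison value is then at least $\operatorname{dist}(g,\tau_0Z)-\|g'\|_2$. Except with probability $4e^{-m/800}$, this difference is at least $(\sqrt{3/2}-1.2)\sqrt m>0$.

Thus, except with probability $8e^{-m/800}$, each unit $y$ admits a unit $h$ with $\langle y,Gh\rangle\ge\tau_0J(h)$. The compact convex set $\{Gh:J(h)\le1\}$ then has support function at least $\tau_0$ on the sphere, so it contains the ball of radius $\tau_0$. Consequently,
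$$Q(w)\le\frac{\sqrt m}{\tau_0}\|w\|_2=8t\,\frac{\tau_1}{\tau_0}\|w\|_2,$$
and (18) gives (16). $\square$

### C. Matrices with Bounded Entries

Call $A=X/\sqrt m$ a *$K$-bounded ensemble* if the entries of $X$ are independent, symmetric, of variance one, and bounded by $K$. Bernoulli matrices have $K=1$. As in the case $D=I$ [8], we measure the noise in the norm
$$\|w\|_{(L)}=\max\{\|w\|_2,\sqrt L\|w\|_\infty\},\qquad L=\log(en/m).$$

**Lemma III.3.** *There are $c,C>0$, depending only on $K$, with the following property. If $A$ is a $K$-bounded ensemble and $m\le cn$, there is $t>0$ such that, with probability at least $1-Ce^{-cm}$:*

- *$Q(w)\le C\gamma t\|w\|_{(L)}$ for all $w$;*
- *$t\ge4\sqrt s$ and $A$ has the $(s,t,\frac14)$ cone property whenever $m\ge C\nu^2sL$.*

The proof, given in the Appendix, again rests on (13).

## IV. Performance Bounds

We now turn these estimates into bounds on the error $h=\hat x_\rho-x$. We need one definition and two deterministic lemmas, which are proved in the Appendix.

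**Definition IV.1 (D-RIP [2]).** The constant $\sigma_k$ is the least $\sigma$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\sigma\|v\|_2^2$ whenever $v$ is a combination of at most $k$ columns of $D$.

**Lemma IV.1 (Cone property from the D-RIP).** *For unit weights, if $\Delta=1-\sqrt{10}\,\sigma_{2s}>0$, then $A$ has the $(s,\Delta\sqrt s/2,\Delta/6)$ cone property.*

The next lemma combines the cone argument of [1], [3] with the idea of absorbing noise into the signal [7], [11].

**Lemma IV.2 (Error estimate).** *Let $A$ have the $(s,t,\kappa)$ cone property, and let $w=w_1+w_2$ with $w_1\in W_\lambda$. Put $\Lambda=4\operatorname{tail}_s(x)+\lambda p/\rho$. Then*
$$\|h\|_2\le\frac{3\sqrt s\,\lambda}{\kappa^2}+\frac{\Lambda}{\min\{t,3\sqrt s\}}+\max\left\{\frac{2\|w_2\|_2}\kappa,\ \frac1t\min\Big(\frac{\|w_2\|_2^2}\lambda,\,3Q(w_2)\Big)\right\}.$$

The main result follows.

**Theorem IV.1.** *Let $D$ be any $n\times p$ tight frame. In each case below, simultaneously for all $x$, all $w$, all $\lambda>0$ and all $\rho\in(0,\infty]$, every solution of RALASSO satisfies*
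$$\|\hat x_\rho-x\|_2\le C_0\sqrt s\,\lambda+C_1\frac{\operatorname{tail}_s(x)}{\sqrt s}+C_2\frac{\lambda p}{\sqrt s\,\rho}+\mathcal N.$$

*(a) Let $A$ have independent $N(0,1/m)$ entries, with $m\le n/2$. With probability at least $1-16e^{-m/800}$, the bound holds for all $s$ satisfying (17), with*
$$(C_0,C_1,C_2)=\big(48,\tfrac43,\tfrac13\big),\qquad\mathcal N=600\,\gamma\,\eta_\lambda(w).$$

*(b) Let $A$ be a $K$-bounded ensemble, with $m\le cn$. With probability at least $1-Ce^{-cm}$, the bound holds whenever $m\ge C\nu^2sL$, with $C_0,C_1,C_2$ as in (a) and*
$$\mathcal N=C\gamma\min_{v\in W_\lambda}\|w-v\|_{(L)}.$$
*Here $c$ and $C$ depend only on $K$.*

*(c) Take unit weights, and let $A$ be any matrix with $\sigma_{2s}<1/\sqrt{10}$. The bound holds with*
$$(C_0,C_1,C_2)=\Big(\frac{108}{\Delta^2},\frac8\Delta,\frac2\Delta\Big),\qquad\mathcal N=\frac{12\,\eta_\lambda(w)}\Delta+\frac{2\,\eta_\lambda(w)^2}{\Delta\sqrt s\,\lambda}.$$

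*The same bounds hold for the smoothing transformation with parameter $\mu=1/\rho$.*

**Proof:** For (a), let $w_1$ be the projection of $w$ onto $W_\lambda$, so that $\|w_2\|_2=\eta_\lambda(w)$. On the event of Lemma III.2, apply Lemma IV.2 with $\kappa=1/4$ and $t\ge4\sqrt s$. By (16), its last term is at most $\max\{8,600\gamma\}\eta_\lambda(w)$. The event does not depend on $x,w,\lambda,\rho$ or $s$.

For (b), choose $w_1\in W_\lambda$ closest to $w$ in $\|\cdot\|_{(L)}$, and use Lemma III.3 instead.

For (c), choose $w_1$ as in (a). Insert the constants of Lemma IV.1 into Lemma IV.2, and bound the inner minimum by $\|w_2\|_2^2/\lambda$.

Finally, minimizing over $z$ in (4) produces the smoothed problem with $\mu=1/\rho$. $\square$

Taking $\rho=\infty$ covers ALASSO. The constrained decoder can also be treated, whether or not its tolerance matches the noise.

**Theorem IV.2.** *On the event of Lemma III.2, for all $s$ satisfying (17), all $x,w$ and all $\varepsilon\ge0$, every solution $\hat x$ of ABP satisfies*
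$$\|\hat x-x\|_2\le4\varepsilon+\frac{\operatorname{tail}_s(x)}{2\sqrt s}+200\,\gamma\,\|w\|_2.$$

**Proof:** Let $h=\hat x-x$, and choose $u$ with $Au=w$ and $J(u)=Q(w)$. Since $x+u$ is feasible, $J(x+h)\le J(x)+Q(w)$. By (12),
$$J(h)-4J_s(h)\le Q(w)+2\operatorname{tail}_s(x).$$
Also $\|Ah\|_2\le\varepsilon+\|w\|_2$. The cone property gives either $\|h\|_2\le4(\varepsilon+\|w\|_2)$ or $t\|h\|_2\le Q(w)+2\operatorname{tail}_s(x)$. Now use (16) and $t\ge4\sqrt s$. $\square$

**Remarks:**

1. With unit weights and (5), $\mathcal N=0$ in all three cases, so part (c) contains the theorem of [1]. Part (c) uses established methods, and to our recollection the threshold $1/\sqrt{10}$ already appears in [5]. The contribution of this paper is parts (a) and (b) and Theorem IV.2, whose noise terms stay bounded as $\lambda$ or $\varepsilon$ tends to zero.

2. For an equal-norm tight frame with unit weights, $\gamma=1$, whatever its redundancy or coherence. For any tight frame, the weights $\omega_i=\|d_i\|_2/\max_j\|d_j\|_2$ give $\gamma=1$ and leave $\nu$ unchanged. All constants in (a) are then absolute.

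3. For these two choices of weights, (17) follows from the usual count $m\ge2048\,s\log(16p/s)$. For equal-norm frames, $\nu^2=n/p$, so fewer measurements suffice. Frame-dependent Gaussian counts for a fixed signal and a correctly tuned ABP were obtained in [20].

4. Fix $x$ and an approximation $x'$ before drawing the Gaussian matrix. Except with probability $2e^{-m/2}$, we have $\|A(x-x')\|_2\le2\|x-x'\|_2$. Treat $A(x-x')$ as noise in Theorem IV.2. For $w=0$ and $\varepsilon=0$, this gives
$$\|\hat x-x\|_2\le401\gamma\|x-x'\|_2+\frac{\operatorname{tail}_s(x')}{2\sqrt s},$$
which extends the instance optimality in probability of [7] to tight frames.

## V. Worst-Case Examples

Both examples use unit weights, $x=0$, and any fixed $\rho\in(0,\infty]$. The three terms of (6) then tend to zero with $\lambda$.

### A. The D-RIP Alone Gives No Linear Bound

Let $m=n=p=11s$, $D=I$, and $v=(1,\dots,1)^*/\sqrt n$. For $\lambda\le1/(2\sqrt n)$, put
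$$\theta=2\lambda\sqrt n,\qquad A=I-(1-\theta)vv^*,\qquad w=v.$$
Since $\|Ah\|_2^2=\|h\|_2^2-(1-\theta^2)\langle v,h\rangle^2$, we have $\sigma_{2s}\le2/11<0.1907$.

After minimizing over $z$, the objective is strictly convex and invariant under permutations. Hence $\hat x_\rho=\alpha v$ for some $\alpha$. The penalty has slope at most $\lambda\sqrt n=\theta/2$ as a function of $\alpha$, so optimality gives $\theta(1-\theta\alpha)\le\theta/2$. Therefore
$$\|\hat x_\rho-x\|_2\ge\frac1{2\theta}\ge\frac{\|w\|_2^2}{14\sqrt s\,\lambda}.$$
Thus the quadratic term in part (c) is necessary. A bound like (7) needs more information about $A$ than its D-RIP constant.

### B. The Factor $\gamma$ Is Necessary

**Theorem V.1.** *There is an absolute $c>0$, and there are arbitrarily large values of $\gamma$, with the following property. For each $m$ there is a tight frame in $\mathbb R^{2m}$ with parameter $\gamma$ such that, with probability tending to one as $m\to\infty$, the Gaussian matrix $A$ admits $w\ne0$ with*
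$$\|\hat x_\rho-x\|_2\ge c\,\gamma\|w\|_2\quad\text{for all sufficiently small }\lambda.$$

**Proof:** By Kashin's theorem [21], there is an absolute $c_0>0$ such that, for every $m$, some orthogonal $U$ satisfies $\|v\|_1+\|U^*v\|_1\ge c_0\sqrt m\|v\|_2$ on $\mathbb R^m$. Let $D_2$ consist of $r$ copies of $[I,U]/\sqrt{2r}$, and let $D=\operatorname{diag}(I_m,D_2)$. This frame is tight, with $\gamma=(1+\sqrt{2r})/2\le\sqrt{2r}$. Hence
$$J(h_1,h_2)\ge\tfrac12c_0\gamma\sqrt m\,\|h_2\|_2.\tag{19}$$

Set $a=16/c_0$, and fix any $r$ with $\gamma\ge a$. Split $A=[A_1,A_2]$ into square blocks. The empirical distribution of the singular values of $A_1$ converges to a law with positive density on $(0,2)$ [22]. So, with probability tending to one, there are $\varsigma\in[a/\gamma,2a/\gamma]$ and unit vectors $v,y$ with
$$A_1v=\varsigma y,\qquad A_1^*y=\varsigma v.$$
Since $y$ depends only on $A_1$, also $\|A_2^*y\|_2\le2$ with probability tending to one.

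Take $w=\varsigma y$, and use (11) with $x'=(v,0)$, for which $Ax'=w$ and $J(x')\le\sqrt m$. For small $\lambda$ this gives
$$J(\hat x_\rho)\le2\sqrt m,\qquad\|A\hat x_\rho-w\|_2\le\varsigma/4.$$
Write $\hat x_\rho=(h_1,h_2)$. By (19), $|\langle y,A_2h_2\rangle|\le8/(c_0\gamma)\le\varsigma/2$. Thus
$$\varsigma\langle v,h_1\rangle=\langle y,A_1h_1\rangle\ge\varsigma-\varsigma/4-\varsigma/2.$$
It follows that $\|\hat x_\rho\|_2\ge1/4\ge\gamma\|w\|_2/(8a)$. $\square$

## VI. Conclusion

For Gaussian and bounded random measurements, the performance bound for smoothing and decomposition needs no condition linking $\lambda$ to the noise. Underestimating the noise costs one linear term. For Gaussian matrices, its coefficient has the optimal order $\gamma$, and weighting by the column norms makes it an absolute constant for every tight frame. No such conclusion follows from the D-RIP alone. We have not settled the question for structured ensembles such as partial Fourier matrices.

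## Appendix

**Proof of Lemma III.3:** Constants depend only on $K$. Let $Y$ be an $m\times n$ matrix of independent signs, let $G$ be standard Gaussian, and put $K'=K\sqrt{\pi/2}$. We use four known facts.

- **(B1) Matrix deviation** [23]. For a symmetric subset $S$ of the unit sphere, with probability at least $1-2e^{-u^2}$,
$$\sup_{h\in S}\big|\|Xh\|_2-\sqrt m\big|\le C\big(\mathbb E\sup_{h\in S}\langle g,h\rangle+u\big).$$
- **(B2) Talagrand's inequality** [15]. If $F$ is convex and $1$-Lipschitz in the Frobenius norm, then $\mathbb P(|F(X)-\mathbb EF(X)|\ge u)\le Ce^{-cu^2}$. In particular, $\operatorname{Var}F(X)\le C$.
- **(B3) Contraction** [24]. The expectation of a convex function of independent symmetric variables does not increase when their absolute values are made stochastically smaller. Together with Jensen's inequality and $\mathbb E|X_{ij}|\ge1/K$, this gives $\mathbb EF(Y/K)\le\mathbb EF(X)\le\mathbb EF(K'G)$ for convex $F$.
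- **(B4) Rademacher tails** [25]. There is an absolute $M\ge1$ such that, for $y\ne0$ and $u>0$,
$$\mathbb P\Big((Y^*y)_j\ge M^{-1}\min_{y=y'+y''}\{\|y'\|_1+u\|y''\|_2\}\Big)\ge M^{-1}e^{-Mu^2}.$$

*Step 1: the cone property.* Choose $\tau_1$ with $R(\tau_1)=c_1m$, and set $t=\sqrt{c_1m}/\tau_1$. By (10), the set $S$ of unit vectors with $J(h)\le2t$ satisfies $\mathbb E\sup_S\langle g,h\rangle\le3\sqrt{c_1m}$. Fix $c_1$ small enough that (B1), with $u=\sqrt{c_1m}$, gives $\|Ah\|_2\ge1/4$ on $S$.

By (14), $\tau_1\le C\nu\sqrt L$. Hence $t\ge4\sqrt s$ when $m\ge C\nu^2sL$, and the cone property follows as in Lemma III.2.

*Step 2: a first quotient estimate.* For a symmetric convex body $V$, let $\|\cdot\|_V$ be the norm with unit ball $V$. The dual norm of $\|\cdot\|_{(L)}$ is
$$N(y)=\min_{y=y'+y''}\{\|y'\|_1/\sqrt L+\|y''\|_2\}\le\|y\|_2.$$
The support function of $\{Xh:J(h)\le1\}$ is $\|X^*y\|_Z$. It therefore suffices to prove
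$$\|X^*y\|_Z\ge c\,\tau_1N(y)/\gamma\quad\text{for all unit }y.\tag{20}$$

For a fixed unit $y$, the vector $v=X^*y$ has identity covariance, so $\mathbb EJ(v)\le n\gamma/\nu$. Taking $h=v/2$ in (9) gives
$$\mathbb E\operatorname{dist}\big(v,\tfrac\nu{2\gamma}Z\big)^2\ge n/4.$$
By (B2), this distance is at least $\sqrt n/4$, except with probability $Ce^{-cn}$. By (B1), $\|X\|_2\le C\sqrt n$, except with probability $2e^{-n}$.

Take a union bound over a net of the sphere with small constant mesh, which has at most $C^m$ points. For $m\le cn$, the distance is then positive for all unit $y$, with the required probability. Thus $\|X^*y\|_Z\ge\nu/(2\gamma)$.

Put $T=\tau_1/\nu$. We have proved (20) when $N(y)\le1/T$, and for all unit $y$ when $T\le T_0$, where the constant $T_0$ is fixed below.

*Step 3: the remaining case.* Assume $T>T_0$. Set
$$\tau=\tau_1/2,\qquad r=\sqrt{R(\tau)},\qquad V=\tau Z+r\mathcal B,$$
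where $\mathcal B$ is the Euclidean unit ball. By (13),
$$r^2\ge c_1m\,e^{T/3}.\tag{21}$$

Fix a unit $y$. By (B3), $\mathbb E\operatorname{dist}(X^*y,K'\tau Z)\le K'r$. So (B2) gives
$$\mathbb P(\|X^*y\|_V>2K')\le Ce^{-cr^2}.\tag{22}$$

For a lower bound, let $\bar g$ be $g$ with its entries clipped at $\pm\sqrt{2L}$. By (15), $\mathbb E\|g-\bar g\|_2\le\sqrt m$. For $u\le\sqrt L$, the minimum in (B4) is at least $uN(y)$. Taking $u=a/\sqrt{2M}$, with $0<a\le\sqrt{2L}$, yields
$$\mathbb P\Big(|(Y^*y)_j|\ge\frac{aN(y)}{\sqrt{2M^3}}\Big)\ge M^{-1}e^{-a^2/2}\ge M^{-1}\,\mathbb P(|\bar g_j|\ge a).$$
Thus $|(Y^*y)_j|$ stochastically dominates $N(y)\delta_j|\bar g_j|/\sqrt{2M^3}$, where the $\delta_j$ are independent indicators of mean $1/M$. By (B3) and Jensen's inequality in the $\delta_j$, there is $c_2>0$ such that
$$\mathbb EF(X^*y)\ge\mathbb EF(c_2N(y)\bar g)\quad\text{for all convex }F.$$
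In particular,
$$\mathbb E\operatorname{dist}(X^*y,c_2N(y)\tau Z)\ge c_2N(y)(r-1-\sqrt m)\ge c_2N(y)\,r/2,$$
where the last step uses (21) with $T_0$ large. If $N(y)\ge1/T$, then (B2) gives
$$\mathbb P\big(\|X^*y\|_V<c_2N(y)/4\big)\le Ce^{-cr^2/T^2}.\tag{23}$$

Choose $c_3\in(0,1)$ with $(c_2/4+4K')c_3\le c_2/8$. Apply (22) on a $\frac12$-net of the sphere, with at most $5^m$ points. Apply (23) on a $(c_3/T)$-net contained in $\{\|y\|_2=1,\ N(y)\ge1/T\}$, with at most $(3T/c_3)^m$ points. By (21), we can fix $T_0$ so that the total failure probability is at most $Ce^{-m}$.

The first net gives $\|X^*y\|_V\le4K'\|y\|_2$ for all $y$. Since $N$ is $1$-Lipschitz, the second gives, for all unit $y$ with $N(y)\ge1/T$,
$$\|X^*y\|_V\ge\frac{c_2N(y)}4-\Big(\frac{c_2}4+4K'\Big)\frac{c_3}T\ge\frac{c_2N(y)}8.$$
Finally, $\tau Z\subset V$ implies $\|\cdot\|_Z\ge\tau\|\cdot\|_V$. As $\gamma\ge1$, this proves (20). $\square$

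**Proof of Lemma IV.1:** Put $\alpha=\Delta/2$, and suppose that $J(h)-4J_s(h)<\alpha\sqrt s\|h\|_2$. Let $z=D^*h$, $u=(z)_s$ and $a=\|u\|_2>0$. Then
$$\|z-u\|_1\le\sqrt s\,(3a+\alpha\|h\|_2),\qquad\|z-u\|_\infty\le a/\sqrt s.$$
Hence $\|h\|_2^2=\|z\|_2^2\le4a^2+\alpha a\|h\|_2$, so $\|h\|_2\le(2+\alpha)a\le5a/2$.

With $\ell=3(1+\alpha)a$, we get $\|z-u\|_1\le\sqrt s\,\ell$ and $\|z-u\|_\infty\le\ell/\sqrt s$. By the polytope lemma of Cai and Zhang [26], a vector with these two bounds is a convex combination of $s$-sparse vectors $v_k$, supported within its support, with $\|v_k\|_\infty\le\ell/\sqrt s$. In particular,
$$\|u+v_k\|_2\le\sqrt{a^2+\ell^2}\le\sqrt{10}\,(1+\alpha)a.$$

The vectors $Du$ and $D(u+v_k)$ lie in the span of at most $2s$ columns of $D$. On that span, the bilinear form of $A^*A-I$ has norm at most $\sigma_{2s}$. Average over $k$, using $Dz=h$, $\|D\|_2=1$ and $\langle Du,h\rangle=a^2$:
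$$\sqrt{1+\sigma_{2s}}\;a\|Ah\|_2\ge\langle ADu,Ah\rangle\ge a^2\big(1-(1-\Delta)(1+\alpha)\big)\ge\frac{\Delta a^2}2.$$
Since $a\ge\frac25\|h\|_2$ and $5\sqrt{1+\sigma_{2s}}<6$, we obtain $\|Ah\|_2\ge\Delta\|h\|_2/6$. $\square$

**Proof of Lemma IV.2:** Apply (11) with $x'=x+u$, and expand both squares using $w=w_1+w_2$. Since $|\langle w_1,Av\rangle|\le\frac\lambda2J(v)$ for every $v$, we get
$$\tfrac12\|Ah-w_2\|_2^2-\tfrac\lambda2J(h)+\lambda\big(J(x+h)-J(x)\big)\le\tfrac12\|Au-w_2\|_2^2+\tfrac{3\lambda}2J(u)+\frac{\lambda^2p}{2\rho}.$$
Take $u=0$ or, when $Q(w_2)$ is finite, a vector attaining it. With (12), this yields
$$\|Ah-w_2\|_2^2+\lambda\big(J(h)-4J_s(h)\big)\le\min\{\|w_2\|_2^2,\,3\lambda Q(w_2)\}+\lambda\Lambda.\tag{24}$$

If $J(h)-4J_s(h)\ge t\|h\|_2$, dividing (24) by $\lambda t$ proves the claim.

Otherwise $\kappa\|h\|_2\le\|Ah\|_2$. Since $J(h)-4J_s(h)\ge-3\sqrt s\|h\|_2$, (24) gives
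$$\|Ah\|_2^2\le a\|Ah\|_2+\lambda\Lambda,\qquad a=2\|w_2\|_2+3\sqrt s\,\lambda/\kappa.$$
Therefore $\|Ah\|_2\le a+\lambda\Lambda/a\le a+\kappa\Lambda/(3\sqrt s)$. Dividing by $\kappa$ completes the proof. $\square$

## References

[1] Z. Tan, Y. C. Eldar, A. Beck and A. Nehorai, "Smoothing and decomposition for analysis sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, 2014; arXiv:1308.5000.

[2] E. J. Candès, Y. C. Eldar, D. Needell and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, 2011.

[3] J. Lin and S. Li, "Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO," arXiv:1301.3248.

[4] Y. Shen, B. Han and E. Braverman, "Stable recovery of analysis based approaches," *Appl. Comput. Harmon. Anal.*, 2015.

[5] H. Ge, J. Wen, W. Chen, J. Weng and M.-J. Lai, "Stable sparse recovery with three unconstrained analysis based approaches," preprint, 2018.

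[6] P. Li, H. Ge and P. Geng, "Signal and image reconstruction with tight frames via unconstrained $\ell_1-\alpha\ell_2$-analysis minimizations," arXiv:2112.14510.

[7] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[8] R. DeVore, G. Petrova and P. Wojtaszczyk, "Instance-optimality in probability with an $\ell_1$-minimization decoder," *Appl. Comput. Harmon. Anal.*, 2009.

[9] S. Foucart, "Stability and robustness of $\ell_1$-minimizations with Weibull matrices and redundant dictionaries," *Linear Algebra Appl.*, 2014.

[10] S. Brugiapaglia and B. Adcock, "Robustness to unknown error in sparse regularization," *IEEE Trans. Inf. Theory*, 2018.

[11] G. Chinot, M. Löffler and S. van de Geer, "On the robustness of minimum norm interpolators and regularized empirical risk minimizers," *Ann. Statist.*, 2022.

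[12] H. B. Petersen and P. Jung, "Robust instance-optimal recovery of sparse signals at unknown noise levels," arXiv:2008.08385.

[13] P. Bickel, Y. Ritov and A. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, 2009.

[14] J. Cahill and D. G. Mixon, "Robust width: A characterization of uniformly stable and robust compressed sensing," in *Excursions in Harmonic Analysis*, vol. 6, 2021.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[17] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, vol. 1317, 1988.

[18] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," *Proc. COLT*, 2015.

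[19] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[20] M. Genzel, G. Kutyniok and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" arXiv:1710.04952.

[21] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[22] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Mat. Sb.*, 1967.

[23] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, 2017.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[25] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

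[26] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014; arXiv:1306.1154.
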